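# The Last Particle Algorithm for Extreme Probabilities: A Phase Transition at a Quarter of the Relaxation Time

Claude

*Autonomous unpublished manuscript*

**Abstract** The last particle algorithm estimates a small tail probability $p$, or the corresponding quantile, by repeatedly replacing the lowest of $N$ particles. Its exact theory assumes independent replacements, whereas in practice they come from $T$ Metropolis transitions started at another particle. We study how many particles the practical algorithm needs as $p\to0$. We assume that the score has a continuous law, that the score of a proposed move has a bounded density on the cumulative hazard scale, and that the restricted reversible kernels have an absolute spectral gap $\gamma$ at every level. If $T\gamma\ge\log(4/3)$, a power of $\log(1/p)$ particles is enough. If $\theta=T\gamma$ is fixed and $T$ grows, the worst-case exponent of $1/p$ in the required number of particles tends to $\max(1-4\theta,0)$. For a random walk Metropolis kernel on the exponential law, we obtain the exact exponent for every step size and every $T$. Below that exponent, the estimate is typically too small by a power of $p$.

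**Keywords** Rare event · Multilevel splitting · Nested sampling · Metropolis-Hastings · Spectral gap · Phase transition

## 1 Introduction

A watermark detector declares a file protected when a score exceeds a threshold. Its manufacturer may have to ensure that an unmarked file triggers it with probability $10^{-12}$. Guyader, Hengartner and Matzner-Løber [12] model the unmarked file as a random element $X$ with law $\mu$, and the score as a black box $\Phi$. The task is to find $p=\mathbb P(\Phi(X)>q)$ from $q$, or $q$ from $p$. Independent sampling needs about $1/p$ draws for either purpose.

The algorithm of [12] keeps $N$ particles. At each iteration it discards the one with the lowest score and replaces it by a point with a higher score. The same mechanism drives nested sampling [17], and it is a limiting form of subset simulation [1]. When replacements are independent draws from the conditional law, the levels form a Poisson process on a suitable scale, and $N$ of order $\log(1/p)$ is enough [12].

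Such draws are rarely available. One copies another particle instead, and applies $T$ Metropolis transitions to the copy. The choice $T=20$ worked in the experiments of [12], whose authors name the idealization as the first limitation of their analysis. This leaves a basic question. How large must $T$ be for the algorithm to keep its exponential advantage over independent sampling, and what happens when $T$ is smaller?

Central limit theorems exist for adaptive splitting with a fixed proportion of survivors [8], for the last particle algorithm applied to diffusions [7], and for nested sampling with independent draws [10]. Salomone et al. [15] obtain consistency with Markov moves by recasting nested sampling as a sequential Monte Carlo sampler. These results let $N$ grow on a fixed problem, so they do not address the dependence on $p$.

Non-asymptotic bounds are known for samplers that follow a prescribed sequence of distributions and move the whole population. Eberle and Marinelli [11] and Schweizer [16] derive them from the $L^r$ stability of linear propagators, an idea used below. Marion et al. [14] and Le Fay et al. [13] give complexity bounds in terms of mixing times and spectral gaps. In the last particle algorithm, by contrast, the particles determine the levels, the kernels and the times of reproduction, and a particle never moves after its birth.

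This paper shows that the practical algorithm has a phase transition. Assume a regularity condition on the proposals and a spectral gap $\gamma$ at all levels, and put $\theta=T\gamma$. In the limit of large $T$, the worst-case number of particles required is
$$p^{-(1-4\theta)_++o(1)},$$
and it is polylogarithmic when $\theta>1/4$. A quarter of a relaxation time per replacement is thus the dividing line, although such a run is too short to make the new particle nearly independent of its parent. For every $T$, the slightly stronger condition $\theta\ge\log(4/3)\approx0.288$ is sufficient.

The following heuristic explains the formula. Measure the height of a point by minus the logarithm of its tail probability, and suppose that one run of $T$ transitions lowers the height by $D$ on average. Follow the ancestors of a final particle backward in time. While the level drops by one unit, the ancestral line crosses about one run and, by reversibility, drops by $D$. If $D<1$, the line drifts away from the level and ends at height $(1-D)\log(1/p)$. The initial sample contains such a point only if $N\gtrsim p^{-(1-D)}$. The factor $4$ relating $D$ to $\theta$ is the Poincaré constant of the exponential law.

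This is the distinction between pulled and pushed fronts, familiar from branching systems with selection [3–5, 18]. As for importance sampling [9], the right sample size is found through moments of order close to one, rather than through the variance.

Section 2 defines the algorithm and states the main results. Section 3 relates their hypotheses to the number of transitions, and Sect. 4 discusses the cost. Section 5 treats the random walk Metropolis example. All proofs are in the Appendix.

## 2 Main Results

Let $S(y)=\mathbb P(\Phi(X)>y)$. We assume throughout that $S$ is continuous, and that it is positive and strictly decreasing on an interval containing the range of $\Phi$. The *height*
$$\tau(x)=-\log S(\Phi(x))$$
then orders points as $\Phi$ does, and it is Exponential(1) under $\mu$. It appears only in the analysis. For $s\ge0$, set $A_s=\{\tau>s\}$ and $\mu_s=\mu(\cdot\mid A_s)$.

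### 2.1 Algorithm

Let $K$ be a $\mu$-reversible Markov kernel. As in [12, Sect. 3.1], define
$$K_s(x,dy)=\begin{cases}K(x,dy)\mathbb 1_{A_s}(y)+K(x,A_s^c)\,\delta_x(dy),&x\in A_s,\\ \delta_x(dy),&x\notin A_s.\end{cases}$$
On $A_s$ this kernel is $\mu_s$-reversible. Fix $N\ge2$ and $T\ge1$.

- Draw $N$ independent particles from $\mu$.
- At iteration $m=1,2,\dots$, let $L_m$ be the lowest score and $\ell_m=-\log S(L_m)$. Remove one particle with that score. Choose a parent uniformly among the other $N-1$, and add a particle drawn from $K_{\ell_m}^T(\text{parent},\cdot)$.
- Given $q$, return $\hat p=(1-1/N)^M$, where $M=\#\{m:L_m\le q\}$.
- Given $p$, return $\hat q=L_m$, where $m=\lceil\log p/\log(1-1/N)\rceil$.

**Remark** Rejections produce ties, which our analysis includes. By the definition of $K_s$, a parent tied with the current level is copied without moving. The pseudo-code of [12, Sect. 3.2] lets such a parent move, and this is its only difference from the algorithm above. If all particles become tied at a score not exceeding $q$, then $M=\infty$ and $\hat p=0$.

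### 2.2 Statistical Results on the Practical Algorithm

We use two assumptions.

**(R)** There is $B\ge1$ such that $K(x,\{\tau\in I\})\le B|I|$ for every $x$ and every interval $I$ that does not contain $\tau(x)$.

**(G)** There is $\gamma\in(0,1]$ such that, for every $s\ge0$, the norm of $K_s$ on the centered functions of $L^2(\mu_s)$ is at most $1-\gamma$.

Assumption (R) says that a proposal which changes the height does so with a bounded density. Neither assumption refers to the dimension of the state space.

Fix $\mu,\Phi,K,T$ and let $p=S(q)$ tend to zero. We call a choice $N=N(p)$ *sufficient* if $\hat p/p\to1$ and $S(\hat q)/p\to1$ in probability.

**Theorem 1**

*(i) Assume (R) and (G), and let $\rho=(1-\gamma)^T$. If $\rho<3/4$, then $N\ge(\log1/p)^c$ is sufficient, for some $c$ depending only on $\rho$. If $\rho\ge3/4$, then $N\ge p^{-\kappa}$ is sufficient for every $\kappa>4\rho-3$.*

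*(ii) Let $\theta>0$ and $\kappa>(1-4\theta)_+$. There is $T_0=T_0(\theta,\kappa)$ such that $N\ge p^{-\kappa}$ is sufficient whenever (R) and (G) hold, $T\ge T_0$ and $T\gamma\ge\theta$. If $\theta>1/4$, the same holds for $N\ge(\log1/p)^c$, with $c$ and $T_0$ depending only on $\theta$.*

*(iii) Let $0<\theta<1/4$ and $0<\kappa<1-4\theta$. For every large enough $T$, there are $(\mu,\Phi,K)$ satisfying (R) and (G) with $T\gamma=\theta$, and there is $c>0$, such that*
$$\inf_{2\le N\le p^{-\kappa}}\mathbb P\big(\hat p\le p^{1+c}\ \text{ and }\ S(\hat q)\ge p^{1-c}\big)\xrightarrow[p\to0]{}1 .$$

The failure in (iii) is in the unsafe direction. The probability of false alarm is underestimated, and the estimated threshold lets through far more false alarms than requested.

#### 2.2.1 A Non-asymptotic Bound on the Levels

Parts (i) and (ii) come from a single inequality. Its hypothesis involves constants $r\in(1,2]$, $\beta\in[0,1]$ and $G\ge1$.

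**(H)** For every $s\ge0$ and every bounded $h\ge0$ on $A_s$,
$$\mu_s\big(h^{r-1}K_s^Th\big)\le\beta\,\mu_s(h^r)+G\,\mu_s(h^r)^{1-1/r}\mu_s(h).$$

Let $u_m=-m\log(1-1/N)$. This is the height that the algorithm attributes to its $m$-th level.

**Theorem 2** *Assume (R) and (H). There is a universal constant $C$ such that, for all $t\ge1$, $\varepsilon\in(0,1]$ and $N\ge2$,*
$$\mathbb P\Big(\max_{m\ge1:\,u_m\le t}|\ell_m-u_m|>\varepsilon\Big)\le C\Big(\frac{GTBt}{\varepsilon}\Big)^{17}\,\frac{e^{(r\beta-1)_+t}}{N^{r-1}}. \tag{1}$$
*Assumption (H) is needed only for $s\le t$, and (R) only for $I\subset[0,t+1]$.*

#### 2.2.2 Estimation of a Tail Probability and of a Large Quantile

**Corollary 1** *Assume (R) and (H), and take $t=\log(1/p)+2$. Outside an event whose probability is at most the right-hand side of (1),*
$$\Big|\log\frac{\hat p}{p}\Big|\le\varepsilon+\frac1{N-1}\qquad\text{and}\qquad\Big|\log\frac{S(\hat q)}{p}\Big|\le\varepsilon+\frac1{N-1}.$$

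**Remarks**

1. The bound (1) is uniform over the iterations. It therefore also controls the prior volumes that nested sampling assigns to its discarded points.
2. The exponent $17$ has not been optimized. It is the exponential factor that yields the sharp results.

## 3 Practical Choice of the Number of Transitions

The next proposition converts a spectral gap into (H). Write $c_r=4(r-1)/r^2$.

**Proposition 1** *Assume (G), and let $r\in(1,2]$.*

*(a) Condition (H) holds with $G=1$ and $\beta=1-c_r\big(1-(1-\gamma)^T\big)$.*

*(b) If $T\gamma\ge\theta>0$, then (H) holds with $G=1$ and a constant $\beta=\beta_T(\theta,r)$ that tends to $e^{-c_r\theta}$ as $T\to\infty$.*

By (1), the exponent of $1/p$ needed in $N$ is at most $(r\beta-1)_+/(r-1)$. As $r$ decreases to $1$,
$$\frac{re^{-c_r\theta}-1}{r-1}\longrightarrow1-4\theta. \tag{2}$$
This limit is the source of the threshold $1/4$.

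Two rules follow from (a), both valid for every $T$. If $T\gamma\ge\log(4/3)$, then $\rho<3/4$ and the number of particles is polylogarithmic. If $T\gamma\ge\log2$, one may take $r=2$, and the right-hand side of (1) is a polynomial divided by $N$. In neither case does $T$ have to grow with $N$ or $1/\varepsilon$, and it depends on $p$ only through the gap.

## 4 Complexity and Efficiency

On the event of Corollary 1, the algorithm uses at most $N(\log(1/p)+2)$ iterations. Each requires at most $T$ evaluations of $\Phi$. Up to logarithmic factors, the cost is thus $NT$.

For $T\ge\theta$, let $\kappa(T,\theta)$ be the infimum of the $\kappa>0$ such that $N=\lceil p^{-\kappa}\rceil$ is sufficient for every problem satisfying (R) and (G) with $T\gamma\ge\theta$. Parts (ii) and (iii) of Theorem 1 give the following.

**Corollary 2** *For every $\theta>0$,*
$$\lim_{T\to\infty}\kappa(T,\theta)=(1-4\theta)_+ .$$

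At $\theta=0$ the formula gives the cost $1/p$ of independent sampling. The exponent then decreases linearly and vanishes at $\theta=1/4$.

It has been observed for nested sampling that convergence is governed by the product $NT$ (see the account in [6]). Corollary 2 shows that this rule cannot hold uniformly in $p$. In the worst case and for large $T$, reducing $\theta$ from $1/3$ to $1/8$ raises the required number of particles from a power of $\log(1/p)$ to about $p^{-1/2}$.

## 5 Application

Let $\mu$ be the Exponential(1) law on $(0,\infty)$ and $\Phi(x)=x$, so that $\tau(x)=x$. Fix $\sigma>0$, and set
$$w(z)=\frac{(\sigma-|z|)_+}{2\sigma^2}.$$
This function has integral $1/2$. Let $K$ be the lazy random walk Metropolis kernel that proposes an increment with density $w$ and otherwise stays put. It satisfies (R) with $B=\max(1,1/(2\sigma))$.

Away from the boundary, an increment $Z$ of the chain has density $w(z)e^{-z_+}$, with the remaining mass at $0$. Define
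$$\varphi(\lambda)=\big(\mathbb Ee^{\lambda Z}\big)^T,\qquad D=-T\,\mathbb EZ=T\int_0^\sigma w(z)\,z\,(1-e^{-z})\,dz .$$
Reversibility gives $\varphi(\lambda)=\varphi(1-\lambda)$. Hence $\varphi(1)=1$ and $\varphi'(1)=D$.

**Theorem 3** *Fix $\sigma>0$ and $T\ge1$ in this model.*

*(i) If $D>1$, then $N\ge(\log1/p)^c$ is sufficient for some $c$. If $D\le1$, then $N\ge p^{-\kappa}$ is sufficient for every $\kappa>1-D$.*

*(ii) Let $D<1$ and $0<\kappa<1-D$, and set*
$$\omega_+=\sup_{\lambda>1}\frac{\lambda-\kappa(\lambda-1)}{\varphi(\lambda)},\qquad \omega_-=\inf_{\lambda>1}\frac{\varphi(\lambda)+\kappa(\lambda-1)}{\lambda}.$$
*Then $\omega_-<1<\omega_+$, and for every $\eta>0$,*
$$\inf_{2\le N\le p^{-\kappa}}\mathbb P\big(\hat p\le p^{\omega_+-\eta}\ \text{ and }\ S(\hat q)\ge p^{\omega_-+\eta}\big)\xrightarrow[p\to0]{}1 .$$

The critical exponent of this model is therefore exactly $(1-D)_+$. For small steps, $\varphi(\lambda)$ is close to $e^{D\lambda(\lambda-1)}$. If $D=1/4$, $\sigma$ is small and $\log N=o(\log(1/p))$, the theorem gives $\hat p\le p^{1.25}$ with probability tending to one.

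The last lemma shows that small steps realize the worst case in Theorem 1.

**Lemma 1** *This model satisfies (G) with*
$$\gamma_\sigma=\frac1{1+18\sigma e^\sigma}\int_0^\sigma w(z)\,(1-e^{-z/2})^2\,dz .$$
*As $\sigma\to0$, we have $\gamma_\sigma\sim\sigma^2/96$ and $D/(T\gamma_\sigma)\to4$.*

## 6 Conclusion and Perspectives

Under (R) and (G), a fixed fraction of a relaxation time per replacement preserves the polylogarithmic cost of the last particle algorithm. For long runs of small moves, the critical fraction is one quarter. Below it, the worst-case number of particles is a power of $1/p$ whose exponent is explicit.

Three points remain open. We have not found the best power of $\log(1/p)$ above the threshold, nor the exact worst-case exponent for a fixed small $T$. The proposal kernel is fixed here, so tuning it during the run is not covered. Finally, (R) and (G) are uniform conditions. Treating the conical detection region of [12] with Gaussian moves would require versions that tolerate exceptional sets of very small probability.

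## Appendix: Proofs of the Theoretical Results

Set $a=1/(N-1)$, so that $e^{u_m}=(1+a)^m$, and set $\ell_0=0$. Let
$$Q_s(x,\cdot)=\mathbb 1_{A_s}(x)K_s^T(x,\cdot).$$
This kernel is symmetric with respect to $\mu$, and $Q_s1=\mathbb 1_{A_s}$. Let $\mathcal F_m$ be the history up to iteration $m$. The level $\ell_m$ is $\mathcal F_{m-1}$-measurable.

Call a particle *counted* if it is an initial particle, or if it lies strictly above the level at which it was created. Let $\Xi_m$ give mass $1/N$ to each counted particle created up to iteration $m$, whether or not it has since been removed. For $s\ge\ell_m$, the restriction of $\Xi_m$ to $A_s$ gives mass $1/N$ to each living particle in $A_s$ and to nothing else. Consequently, for bounded $f$,
$$\Xi_m(f)=\Xi_{m-1}(f+aQ_{\ell_m}f)+\Delta_m(f),\qquad \mathbb E[\Delta_m(f)\mid\mathcal F_{m-1}]=0. \tag{3}$$
We also put $\Delta_0(f)=\Xi_0(f)-\mu(f)$. Moreover,
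$$\Xi_m(\{\tau\ge\ell_{m+1}\})\ge1. \tag{4}$$
Indeed, at the first time when the lowest height equals $\ell_{m+1}$, all $N$ living particles are counted.

### Proof of Theorem 2

The letter $C$ denotes universal constants. Set
$$\delta=\varepsilon(200TBt)^{-2},\qquad b=4TB\delta,\qquad\chi=(\beta-1/r)_+ .$$
Then $bt\le10^{-4}$. We may assume $N\delta\ge4$ and $ta^{r-1}\le1$, since otherwise (1) is trivial for $C$ large. All indices $m$ below satisfy $u_m\le t$, so $m\le Nt$ and $am\le2t$. Define
$$s_k^-=(u_k-\delta)_+,\qquad s_k^+=u_k+\delta,\qquad I_k=[s_k^-,s_k^+],$$
$$\Omega_m=\{\ell_k\in I_k\text{ for }1\le k\le m\}.$$
The event $\Omega_m$ is $\mathcal F_{m-1}$-measurable, and $\Omega_0$ is the whole space.

Define random measures by $\Psi_0=\mu$ and $\Psi_m=\Psi_{m-1}(\mathrm{Id}+aQ_{\ell_m})$. By induction, $\Psi_m$ has $\mu$-density $(1+a)^{\#\{1\le k\le m:\ \ell_k<\tau\}}$. Thus, whatever the levels are,
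$$\Psi_m\le e^{u_m}\mu,\qquad \Psi_m(A_s)=e^{u_m-s}\quad\text{for }s\ge\ell_m. \tag{5}$$
The error $\xi_m=\Xi_m-\Psi_m$ also satisfies the recursion (3).

We first bound $\xi_m$ on $\Omega_m$ by a term of order $\delta$. We then use this bound to obtain one of order $\delta^2$, which keeps the levels inside the intervals $I_k$.

**Step 1: deterministic envelopes.** Let $I=[s',s'']$ with $|I|\le2\delta$. Define
$$Q_I^+=\mathbb 1_{A_{s'}}\big(K_{s'}+B|I|\,\mathrm{Id}\big)^T,\qquad Q_I^-=(K_I^-)^T,$$
where
$$K_I^-(x,dy)=\mathbb 1_{A_{s''}}(x)\big[K(x,dy)\mathbb 1_{A_{s''}}(y)+K(x,A_{s'}^c)\delta_x(dy)\big].$$
These kernels are nonnegative and symmetric. If $s\in I$ and $x\in A_s$, then (R) gives $K(x,A_s^c)\le K(x,A_{s'}^c)+B|I|$. It follows that, for $s\in J\subset I$ with $J$ a closed interval,
$$Q_I^-\le Q_J^-\le Q_s\le Q_J^+\le Q_I^+ .$$
The masses satisfy
$$Q_I^+1\le(1+2TB|I|)\mathbb 1_{A_{s'}},\qquad (1-2TB|I|)\mathbb 1_{A_{s''}}\le Q_I^-1\le\mathbb 1_{A_{s''}}. \tag{6}$$

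Write $Q_k^\pm=Q_{I_k}^\pm$. Let $\Psi_0^\pm=\mu$ and $\Psi_m^\pm=\Psi_{m-1}^\pm(\mathrm{Id}+aQ_m^\pm)$, with densities $\psi_m^\pm$. On $\Omega_m$ we have $\Psi_m^-\le\Psi_m\le\Psi_m^+$. By (6) and symmetry,
$$\psi_m^+\le(1+a+ab)^m\le(1+3bt)e^{u_m},$$
and on $A_{s_m^+}$,
$$\psi_m^-\ge(1+a-ab)^m\ge(1-2bt)e^{u_m}.$$

To extend the lower bound, take the largest $k\ge1$ with $s_k^+\le s_m^-$, or $k=0$ if there is none. Then $u_k\ge u_m-3\delta$ and $\psi_m^-\ge\psi_k^-$. Since $3\delta\le bt$,
$$(1-3bt)e^{u_m}\le\psi_m^-\le\psi_m^+\le(1+3bt)e^{u_m}\qquad\text{on }A_{s_m^-}. \tag{7}$$
Finally, (3) and induction give, for $f\ge0$,
$$\mathbb E[\mathbb 1_{\Omega_m}\Xi_m(f)]\le\Psi_m^+(f)\le2e^{u_m}\mu(f). \tag{8}$$

**Step 2: a first comparison.** For $f\ge0$, write
$$|f|_{k,1}=e^{u_k}\mu(f),\qquad |f|_{k,r}=\big(e^{u_k}\mu(f^r)\big)^{1/r}.$$
Fix $m$ and a deterministic bounded $f\ge0$ that vanishes outside $A_{s_m^-}$. Hölder's inequality gives $|f|_{m,1}\le2|f|_{m,r}$. Define, backward in $k$,
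$$h_m^\pm=f,\qquad h_{k-1}^\pm=h_k^\pm+aQ_k^\pm h_k^\pm,$$
and set
$$Y_m^\pm(f)=\sum_{k=0}^m\mathbb 1_{\Omega_k}\Delta_k(h_k^\pm).$$
The functions $h_k^\pm$ are deterministic and vanish outside $A_{s_k^-}$, and $h_k^-\le h_k^+$. Each $Y_m^\pm(f)$ is a sum of martingale differences.

Telescoping (3) gives, on $\Omega_m$,
$$\Psi_m^-(f)+Y_m^-(f)\le\Xi_m(f)\le\Psi_m^+(f)+Y_m^+(f).$$
By (7), it follows that on $\Omega_m$,
$$|\xi_m(f)|\le6bt\,|f|_{m,1}+|Y_m^+(f)|+|Y_m^-(f)|. \tag{9}$$

**Step 3: moments of the martingales.** By (6), $|h_k^+|_{k,1}\le2|f|_{m,1}$. Let $s=s_k^-$ and $h=h_k^+$, and let $\|\cdot\|_r$ denote the norm of $L^r(\mu)$.

The kernel $Q_k^+-Q_s$ is nonnegative and symmetric, with mass at most $b$. Its norm on $L^r(\mu)$ is therefore at most $b$. Hence (H) gives
$$\mu(h^{r-1}Q_k^+h)\le(\beta+b)\|h\|_r^r+Ge^{s(1-1/r)}\|h\|_r^{r-1}\|h\|_1 .$$
We use $\|Q_k^+h\|_r\le2\|h\|_r$ and the inequalities $(1+x)^r\le1+rx+x^r$ and $(1+x)^{1/r}\le1+x/r$, valid for $x\ge0$. They yield
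$$\|h+aQ_k^+h\|_r\le\big(1+a(\beta+b)+4a^r\big)\|h\|_r+aGe^{s(1-1/r)}\|h\|_1 .$$
Multiply by $e^{u_{k-1}/r}$ and use $a\le u_1+a^r$. This gives
$$|h_{k-1}^+|_{k-1,r}\le e^{\chi u_1+ab+5a^r}|h_k^+|_{k,r}+aG|h_k^+|_{k,1}.$$
Since $m(ab+5a^r)\le11$, iteration leads to
$$|h_k^\pm|_{k,r}\le CGt\,e^{\chi(u_m-u_k)}|f|_{m,r}. \tag{10}$$

For $k\ge1$ and $h\ge0$, the variable $N(\Xi_k(h)-\Xi_{k-1}(h))$ has conditional $r$-th moment $Na\,\Xi_{k-1}(Q_{\ell_k}h^r)$. By (6) and (8),
$$\mathbb E|\mathbb 1_{\Omega_k}\Delta_k(h)|^r\le CN^{-r}|h|_{k,r}^r .$$
The von Bahr–Esseen inequality [2] states that $\mathbb E|\sum_i d_i|^r\le2\sum_i\mathbb E|d_i|^r$ for martingale differences $d_i$ and $1\le r\le2$. Apply it with $\Delta_0$ split into its $N$ independent terms. There are at most $2Nt$ terms in all, so
$$\big(\mathbb E|Y_m^\pm(f)|^r\big)^{1/r}\le CGt^2\,N^{-(r-1)/r}e^{\chi u_m}|f|_{m,r}. \tag{11}$$

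**Step 4: a second comparison.** Now let $f$ be the indicator of $A_{u_m+\delta}$ or of $A_{(u_m-\delta/2)_+}$. Both $|f|_{m,1}$ and $|f|_{m,r}$ are at most $2$. Write $h_k=h_k^-$. By (6), $|h_k|_{k,1}\le2$. On $\Omega_m$ we have the identity
$$\xi_m(f)=Y_m^-(f)+a\sum_{k=1}^m\xi_{k-1}\big((Q_{\ell_k}-Q_k^-)h_k\big). \tag{12}$$

For $i\ge k$, the function $Q_i^-h_i$ vanishes on $\{\tau\le s_k^+\}$, so $h_k=f$ on that set. Thus, for every closed interval $J\subset I_k$,
$$e^{u_k}\mu(h_k\mathbb 1_{\{\tau\in J\}})\le e^{u_m-s_m^-}|J|\le2|J| .$$
By (6), $(Q_J^+-Q_J^-)1\le4TB|J|+2\cdot\mathbb 1_{\{\tau\in J\}}$. Symmetry therefore gives
$$|(Q_J^+-Q_J^-)h_k|_{k,1}\le12TB|J|. \tag{13}$$

Divide $I_k$ into $n=\lceil1536\,TBt\rceil$ closed intervals $J$ of equal length, and set
$$g_{k,J}^\pm=(Q_J^\pm-Q_k^-)h_k .$$
These functions are deterministic and nonnegative, and they vanish outside $A_{s_k^-}$. By (13) applied to $I_k$, and by (10),
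$$|g_{k,J}^\pm|_{k-1,1}\le6b,\qquad |g_{k,J}^\pm|_{k-1,r}\le CGt\,e^{\chi(u_m-u_k)}. \tag{14}$$

If $\ell_k\in J$, the function $g=(Q_{\ell_k}-Q_k^-)h_k$ lies between $g_{k,J}^-$ and $g_{k,J}^+$. The measures $\Xi_{k-1}$ and $\Psi_{k-1}$ are nonnegative, so
$$|\xi_{k-1}(g)|\le\max_\pm|\xi_{k-1}(g_{k,J}^\pm)|+\Psi_{k-1}(g_{k,J}^+-g_{k,J}^-).$$
The last term is at most $6b/n$, by (5) and (13). We bound the first term with (9) and substitute in (12). On $\Omega_m$,
$$|\xi_m(f)|\le72b^2t^2+\frac{12bt}n+\mathcal R,$$
where
$$\mathcal R=|Y_m^-(f)|+a\sum_{k=1}^m\sum_J\sum_{i,j\in\{+,-\}}|Y_{k-1}^i(g_{k,J}^j)| .$$

By the choice of $\delta$ and $n$, each of the two deterministic terms is at most $\delta/32$. By (11), (14) and Minkowski's inequality,
$$(\mathbb E\mathcal R^r)^{1/r}\le CG^2TBt^5\,e^{\chi t}N^{-(r-1)/r}.$$
The factor $e^{\chi t}$ appears only once because $e^{\chi u_{k-1}}e^{\chi(u_m-u_k)}\le e^{\chi t}$. Markov's inequality and $r\le2$ now give
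$$\mathbb P\big(\Omega_m\cap\{|\xi_m(f)|>\delta/8\}\big)\le CG^4(TB)^2t^{10}\delta^{-2}e^{r\chi t}N^{-(r-1)}. \tag{15}$$

**Step 5: the levels stay in their intervals.** Let $n_0=\lfloor N\delta/4\rfloor\ge N\delta/8$. Suppose that $\Omega_m$ holds and that $|\xi_m(f)|\le\delta/8$ for both indicators of Step 4. We show that $\Omega_{m+n_0}$ holds.

For the upper bound, (5) gives
$$\Xi_m(A_{u_m+\delta})\le e^{-\delta}+\delta/8\le1-\delta/2 .$$
So at least $N\delta/2$ living particles have height at most $u_m+\delta$. Each iteration removes one particle. Hence $\ell_k\le u_m+\delta\le u_k+\delta$ for $m<k\le m+n_0$.

For the lower bound, suppose $\ell_m<u_m-\delta/2$. Then $\Xi_m(A_{u_m-\delta/2})\le1$, while (5) gives $\Psi_m(A_{u_m-\delta/2})=e^{\delta/2}$. This contradicts the bound on $\xi_m$. Hence $\ell_m\ge u_m-\delta/2$. Since $an_0\le\delta/2$, we obtain $\ell_k\ge u_k-\delta$ for $m<k\le m+n_0$.

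It remains to sum (15) over the two indicators and over the multiples $m$ of $n_0$, of which there are at most $1+8t/\delta$. The probability that $|\ell_m-u_m|>\delta$ for some $m$ with $u_m\le t$ is at most
$$CG^4(TB)^8t^{17}\varepsilon^{-3}e^{(r\beta-1)_+t}N^{-(r-1)}.$$
Since $\delta\le\varepsilon$, this proves (1). □

### Proof of Corollary 1

Let $t_0=\log(1/p)$, and suppose $|\ell_m-u_m|\le\varepsilon$ whenever $u_m\le t_0+2$. Since $u_1<1$, the last such index has $u_m>t_0+1$, hence $\ell_m>t_0$. So the bound applies at $M$ and $M+1$.

From $\ell_M\le t_0<\ell_{M+1}$ we get $|u_M-t_0|\le\varepsilon+u_1$. The index $m$ defining $\hat q$ satisfies $t_0\le u_m<t_0+u_1$, so $|\ell_m-t_0|\le\varepsilon+u_1$. Finally, $u_1\le1/(N-1)$. □

### Proof of Proposition 1

Norms and inner products refer to $\mu_s$. For $x,y\ge0$, the Cauchy–Schwarz inequality gives the Stroock–Varopoulos inequality (see [19])
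$$(x-y)(x^{r-1}-y^{r-1})\ge c_r(x^{r/2}-y^{r/2})^2 .$$
Let $P$ be a reversible Markov kernel with norm at most $1-g$ on centered functions. Integrating the inequality against $\mu_s(dx)P(x,dy)$ gives, for $h\ge0$,
$$\langle h^{r-1},(\mathrm{Id}-P)h\rangle\ge c_rg\operatorname{Var}(h^{r/2})\ge c_rg\big(\|h\|_r^r-\|h\|_1^r\big). \tag{16}$$
Take $P=K_s^T$ and use $\|h\|_1^r\le\|h\|_r^{r-1}\|h\|_1$. This proves (a).

For (b), we may take $\gamma=\theta/T$ and $T\ge2$. Let $P=K_s^2$, $g=2\gamma-\gamma^2$, $n=\lfloor T/2\rfloor$ and $H_v=e^{v(P-\mathrm{Id})}$. By (16),
$$\frac d{dv}\|H_vh\|_r^r\le-rc_rg\big(\|H_vh\|_r^r-\|h\|_1^r\big).$$
Therefore $\|H_nh\|_r\le e^{-c_rgn}\|h\|_r+\|h\|_1$.

The spectrum of $P$ lies in $[0,1]$, where $|x^n-e^{n(x-1)}|\le1/n$. So $P^n-H_n$ has norm at most $1/n$ on $L^2$. Its norm on $L^1$ is at most $2$. By the Riesz–Thorin theorem, its norm on $L^r$ is at most $2n^{-2(r-1)/r}$. Since $K_s$ is a contraction of $L^r$,
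$$\|K_s^Th\|_r\le\big(e^{-c_rgn}+2n^{-2(r-1)/r}\big)\|h\|_r+\|h\|_1 .$$
Hölder's inequality gives (H), with $\beta$ the minimum of $1$ and the coefficient in parentheses. As $T\to\infty$, $gn\to\theta$. □

### Proof of Theorem 3

Put $R=T\sigma$. The kernels $Q_s$ are translates of one another. Write
$$Q_s(x,dy)=\nu_s(x)\delta_x(dy)+k_s(x,y)\,dy,\qquad x,y>s.$$
The atom $\nu_s(x)$ is the $T$-th power of the one-step holding probability, so $\bar\nu=\sup\nu_s<1$. The density $k_s$ vanishes for $|x-y|>R$, and $e^{-x}k_s(x,y)$ is symmetric.

The function $w(z)e^{-z_+}$ is Lipschitz with compact support. By induction on $T$, the functions $\nu_s$ and $k_s(\cdot,y)$ are bounded and Lipschitz on $(s,\infty)$, uniformly in $s$ and $y$.

Let $\Sigma$ be a sum of $T$ independent copies of $Z$. The boundary suppresses only negative increments. The endpoint of a run from $x>s$ can thus be coupled to be at least $x+\Sigma$, with equality when $x>s+R$.

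**Part (i).** Take $s=0$. For $h\ge0$,
$$Q_0h(x)\le\mathbb 1_{\{x\le R\}}\bar\nu\,h(x)+\mathbb 1_{\{x>R\}}\mathbb E\big[(h\mathbb 1_{(R,\infty)})(x+\Sigma)\big]+\|k_0\|_\infty\int_0^{2R}h(y)\,dy .$$
Replacing a function $g$ by $g(\cdot+z)$ multiplies its norm in $L^r(\mathbb R,e^{-x}dx)$ by $e^{z/r}$. The first two terms have disjoint supports and involve $h$ on disjoint sets. Minkowski's inequality therefore gives
$$\|Q_0h\|_r\le\max\big(\bar\nu,\varphi(1/r)\big)\|h\|_r+G\|h\|_1,$$
with $G$ depending only on $\sigma$ and $T$. For $r$ close to $1$, (H) holds with $\beta=\varphi(1/r)\le1$. Since $(r\varphi(1/r)-1)/(r-1)\to1-D$ as $r\to1$, Corollary 1 proves (i).

**Part (ii).** Fix $\lambda>1$ and write $\varphi=\varphi(\lambda)$. Constants may now depend on $\sigma$, $T$ and $\lambda$. Let $V_m$ be the average of $e^{\lambda x}$ over the living particles after iteration $m$.

The main point is the following claim. For each $\varepsilon>0$, there are integers $W$ and $N_0$ such that, for $N\ge N_0$ and all $m$,
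$$\mathbb E[V_{m+WN}\mid\mathcal F_m]\le e^{(\varphi+\varepsilon)W}V_m. \tag{17}$$
Rejections at the boundary push particles upward, and the boundary depends on the particles. We therefore use a bound on densities that holds for every position of the boundary.

**Step 1: kernel bounds.** For $x>s$, the coupling gives
$$Q_s(e^{\lambda\cdot})(x)\le\varphi e^{\lambda x}+e^{\lambda(s+2R)}. \tag{18}$$
It also gives $Q_s(e^{(1-\lambda)\cdot})(y)\le\varphi(1-\lambda)e^{(1-\lambda)y}$, and $\varphi(1-\lambda)=\varphi$. By symmetry, this reads
$$\nu_s(y)+\int_s^\infty k_s(x,y)e^{-\lambda(x-y)}dx\le\varphi,\qquad y>s. \tag{19}$$

For $\delta\in(0,1]$ and $i\in\mathbb Z$, let $J_i=(i\delta,(i+1)\delta]$, and set $\Gamma_s(i,j)=\sup_{x\in J_i}Q_s(x,J_j)$. Uniformly in $s$,
$$\sum_j\Gamma_s(i,j)\le C,\qquad\sum_ie^{-\lambda i\delta}\Gamma_s(i,j)\le(\varphi+C\delta)e^{-\lambda j\delta}. \tag{20}$$
The first bound holds because $k_s$ is bounded and has bounded range.

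For the second, if $J_i\subset(s,\infty)$, the supremum of $k_s(\cdot,y)$ on $J_i$ exceeds its average by at most $C\delta$. Only $O(1/\delta)$ bins contribute. On the single bin containing $s$, we use that $k_s$ is bounded. Integrate over $y\in J_j\cap(s,\infty)$ and apply (19). The second sum in (20), multiplied by $e^{\lambda j\delta}$, is then at most
$$\sup\nu_s+e^{\lambda\delta}\sup(\varphi-\nu_s)+C\delta,$$
with both suprema taken over $J_j\cap(s,\infty)$. As $\nu_s$ is Lipschitz, (20) follows.

Fix $\delta$ so that $\bar\varphi:=\varphi+C\delta\le\varphi+\varepsilon/2$.

**Step 2: an exponential envelope for the population.** Condition on $\mathcal F_m$ and restart time at $0$. Translate the particles so that $V_0=1$, and let $\Xi_0$ be their empirical measure. Relations (3) and (4) remain valid. Fix $W$ and consider $k\le WN$. All estimates below are uniform in the starting configuration.

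Let $z_k=\Xi_k(e^{\lambda\cdot})$. A child lies within $R$ of its parent. The increment $z_k-z_{k-1}$ therefore has conditional mean at most $ae^{\lambda R}z_{k-1}$, and conditional second moment at most $ae^{2\lambda R}z_{k-1}^2$. Hence $\mathbb Ez_k^2\le C_W$, for a constant depending on $W$.

Set
$$v_k=(1+a\bar\varphi)^k,\qquad e_i(k)=\big(\Xi_k(J_i)-v_ke^{-\lambda i\delta}\big)_+,\qquad\Theta_k=\sum_ie_i(k).$$
Since $V_0=1$, we have $\Theta_0=0$. By (3), (20) and the identity $v_k=1+a\bar\varphi\sum_{l<k}v_l$,
$$e_j(k)\le a\sum_{l=1}^k\sum_ie_i(l-1)\Gamma_{\ell_l}(i,j)+\Big|\sum_{l=1}^k\Delta_l(\mathbb 1_{J_j})\Big| .$$
The martingale has increments bounded by $1/N$, so the last term has expectation at most $\sqrt{W/N}$.

Take $N\ge1+W$, and use this inequality for $|j\delta|\le\log N$. For $j\delta<-\log N$, we have $e_j(k)=0$, because $\Xi_k$ has mass at most $1+W$. The bins with $j\delta>\log N$ have total mass at most $z_kN^{-\lambda}$. Consequently,
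$$\mathbb E\Theta_k\le Ca\sum_{l<k}\mathbb E\Theta_l+\Big(\frac{2\log N}\delta+1\Big)\sqrt{\frac WN}+C_WN^{-\lambda}.$$
By Gronwall's inequality, $\max_{k\le WN}\mathbb E\Theta_k\to0$ as $N\to\infty$.

**Step 3: proof of (17).** By (4),
$$e^{\lambda\ell_{k+1}}\le z_k\qquad\text{and}\qquad1\le\Theta_k+C_\delta v_ke^{-\lambda\ell_{k+1}},$$
where $C_\delta$ does not depend on $W$. Splitting according to whether $\Theta_k\le1/2$, we obtain for all large $N$
$$\mathbb Ee^{\lambda\ell_{k+1}}\le2C_\delta v_k+\big(C_W\,\mathbb P(\Theta_k>1/2)\big)^{1/2}\le3C_\delta v_k .$$
Now (18) gives
$$\mathbb Ez_{k+1}\le(1+a\varphi)\mathbb Ez_k+3aC_\delta e^{2\lambda R}v_k,$$
so that $\mathbb Ez_{WN}\le(1+6C_\delta e^{2\lambda R}W)\,v_{WN}$.

Uncounted living particles sit at the current level, so $V_k\le z_k+e^{\lambda\ell_{k+1}}\le2z_k$. Choose $W$ so that $2(1+6C_\delta e^{2\lambda R}W)\le e^{\varepsilon W/4}$, and then take $N_0$ large. This proves (17).

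**Step 4: conclusion.** Return to the original process. For $y>0$, all initial particles lie below $\log N+y$ with probability at least $1-e^{-y}$. The expectation of $V_0$ on this event is at most $(Ne^y)^{\lambda-1}/(\lambda-1)$.

The levels are nondecreasing and $e^{\lambda\ell_{m+1}}\le V_m$. Round $m$ up to a multiple of $WN$ and apply (17). For $N\ge N_0$,
$$\mathbb P(\ell_{m+1}>x)\le e^{-y}+C_\varepsilon(Ne^y)^{\lambda-1}\exp\big((\varphi+\varepsilon)m/N-\lambda x\big). \tag{21}$$

Let $t=\log(1/p)$, $N\le e^{\kappa t}$ and $y=\varepsilon t$. If $\hat p>p^\omega$ with $\omega>0$, then $\ell_{m+1}>t$ for $m=\lceil\omega Nt\rceil$. By (21) with $\varepsilon$ small, this has probability tending to zero whenever
$$\omega\varphi+\kappa(\lambda-1)<\lambda .$$
Likewise, $\hat q=\ell_{m+1}$ for some $m\le Nt$. Hence $\mathbb P(S(\hat q)<p^\omega)\to0$ whenever
$$\varphi+\kappa(\lambda-1)<\lambda\omega .$$
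Optimizing over $\lambda$ gives the two exponents, uniformly for $N_0\le N\le p^{-\kappa}$. Since $\varphi(\lambda)=1+D(\lambda-1)+o(\lambda-1)$ and $\kappa+D<1$, we have $\omega_-<1<\omega_+$.

Finitely many values $N<N_0$ remain. In any block of $N-1$ iterations, all particles become tied with conditional probability at least $(2^{-T}/(N-1))^{N-1}$, through repeated copying of a highest particle. The level is constant from then on. Thus $\sup_m\ell_m<\infty$ almost surely, which gives both conclusions for each fixed $N$. □

### Proof of Lemma 1

By translation, it is enough to treat $s=0$. The kernel is lazy, so its spectrum is nonnegative. Its Dirichlet form is
$$\mathcal E(f)=\frac12\int_0^\infty\!\!\int_0^\infty w(y-x)e^{-\max(x,y)}\big(f(x)-f(y)\big)^2dx\,dy .$$
The inequality
$$(f(x)-f(y))^2\ge f(x)^2(1-e^{(y-x)/2})+f(y)^2(1-e^{(x-y)/2})$$
implies
$$\mathcal E(f)\ge\int f(x)^2\big(1-e^{-x/2}K(e^{\cdot/2})(x)\big)\mu(dx).$$
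For $x>\sigma$, the factor in parentheses equals
$$g_\sigma=\int_0^\sigma w(z)(1-e^{-z/2})^2dz .$$
For $x\le\sigma$, it is at least $g_\sigma-\sigma/2$. Hence
$$\mathcal E(f)\ge g_\sigma\mu(f^2)-\frac\sigma2\int_0^\sigma f^2dx .$$

Subtract a constant from $f$ so that its Lebesgue average on $[\sigma/3,2\sigma/3]$ is zero. Since $w(z)\ge1/(6\sigma)$ for $|z|\le2\sigma/3$,
$$\int_0^\sigma f^2dx\le\frac3\sigma\int_0^\sigma\!\!\int_{\sigma/3}^{2\sigma/3}\big(f(x)-f(y)\big)^2dy\,dx\le36e^\sigma\mathcal E(f).$$
Therefore $(1+18\sigma e^\sigma)\mathcal E(f)\ge g_\sigma\operatorname{Var}_\mu(f)$, which is (G).

Finally, $\int_0^\sigma z^2w(z)\,dz=\sigma^2/24$. As $\sigma\to0$, this gives $g_\sigma\sim\sigma^2/96$ and $D/T\sim\sigma^2/24$. □

### Proof of Theorem 1

Under (R) and (H), Corollary 1 shows that $N\ge p^{-\kappa}$ is sufficient when $\kappa>(r\beta-1)_+/(r-1)$. If $r\beta\le1$, it shows that $N\ge(\log1/p)^c$ is sufficient when $c>17/(r-1)$.

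For (i), Proposition 1(a) gives
$$\frac{r\beta-1}{r-1}=1-\frac{4(1-\rho)}r .$$
If $\rho<3/4$, take $r=\min(2,4(1-\rho))$. Otherwise, take $r$ close to $1$.

For (ii), use (2) to choose $r$ with $re^{-c_r\theta}-1<\kappa(r-1)$. When $\theta>1/4$, choose it with $re^{-c_r\theta}<1$. By Proposition 1(b), the same strict inequality holds with $\beta_T(\theta,r)$ in place of $e^{-c_r\theta}$, for all large $T$.

For (iii), take the model of Sect. 5. For large $T$, continuity and Lemma 1 provide $\sigma=\sigma_T\to0$ with $\gamma_\sigma=\theta/T$. Then $D\to4\theta$, so $\kappa<1-D$ for all large $T$, and Theorem 3(ii) applies. □
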